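\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\im}{\mathsf{i}}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}

\title{An Elementary Proof of the Complex Gaussian ($\ell_1,\ell_2$)-RIP for Phase-Only Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of a theorem of Feuillen, Davies, Vandendorpe and Jacques: with high probability, a complex Gaussian matrix embeds all sparse vectors almost isometrically from $\ell_2$ into $\ell_1$. The proof uses no covering, no concentration of measure and no external comparison theorem. An average over a global phase reduces the question to a real one, and a chain of four elementary inequalities reduces that one to a scalar Gaussian integral. We recover the original statement with its constants, and we remove a logarithmic dependence on the distortion from the number of measurements. The accompanying error bound for Projected Back-Projection (PBP) from noisy phase-only measurements is also proved directly.
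\end{abstract}

\section{Introduction}
\label{sec:intro}

Phase-only compressive sensing asks for the direction of a sparse signal when only the phases of its complex linear measurements are recorded~\cite{Bou13}. Feuillen, Davies, Vandendorpe and Jacques~\cite{FDVJ19} showed that one thresholded back-projection estimates this direction if the sensing matrix has the ($\ell_1,\ell_2$) restricted isometry property (RIP). Their main theorem~\cite[Thm.~6]{FDVJ19} supplies such matrices. For $\delta,\eta\in(0,1)$, a normalized $m\times n$ complex Gaussian matrix has this property on $s$-sparse vectors, with distortion $\delta$ and with probability exceeding $1-\eta$, as soon as
\begin{equation}
\label{eq:original}
m\ \geq\ \tfrac{36}{\pi}\,\delta^{-2}\Big[s\log\Big(\tfrac{en}{s}\big(1+\tfrac{6}{\delta}\big)^2\Big)+\log\tfrac{2}{\eta}\Big].
\end{equation}

Their proof follows the scheme of Baraniuk and co-authors~\cite{BDDW08}. Gaussian concentration for Lipschitz functions handles one vector, a volumetric estimate provides a covering of the sparse vectors, and a recursion passes from the covering to the whole set. Later works established exact recovery from phases~\cite{JF21,CN23}, and the uniform estimates of~\cite{CN23} again rest on coverings. For \emph{real} matrices, Plan and Vershynin~\cite[Lemma~2.1]{PV14} gave a covering-free proof of an embedding result of Schechtman~\cite{Sch06}. Their argument is the closest to ours. It combines symmetrization, the Ledoux--Talagrand contraction theorem~\cite[Thm.~4.12]{LT91} and Gaussian concentration, and for sparse vectors it must be completed by a Gaussian width estimate.

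Our contribution is a proof of the complex theorem whose only probabilistic inequalities are those of Jensen and Markov (Sec.~\ref{sec:rip}). It keeps the random signs of~\cite{PV14} and rests on three observations. First, the complex problem does reduce to a real one, although no such reduction was available in~\cite{FDVJ19}: a modulus is an average of absolute values of real parts, and sparsity is unaffected by a global phase. Second, absolute values can be removed from a sum with random signs just because $|u|=\max(u,-u)$. Third, a single exponential moment accounts for both the size of the signal set and the failure probability. To make the whole recovery guarantee self-contained, we first recall the model (Sec.~\ref{sec:model}) and prove the deterministic error bound of~\cite{FDVJ19} (Sec.~\ref{sec:pbp}).
\medskip

{\bf Notations and conventions:} Vectors and matrices are in bold, $\im^2=-1$, $[n]:=\{1,\dots,n\}$ and $\scp{\bs x}{\bs y}:=\sum_j x_jy_j^*$. A vector is $s$-sparse if it has at most $s$ nonzero entries, and $\cl K$ is the set of $s$-sparse vectors of $\bb C^n$ with unit $\ell_2$-norm, for a given $s\in[n]$. For $\cl S\subset[n]$, the vector $\bs x_{\cl S}$ agrees with $\bs x$ on $\cl S$ and vanishes elsewhere. A Gaussian vector of $\bb C^n$ is \emph{standard} if its $2n$ real coordinates are independent and $\cl N(0,1)$. \emph{Random signs} are independent, uniform on $\{\pm1\}$, and independent of everything else. For $\gamma\sim\cl N(0,1)$, we use the values
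\[
\kappa:=\bb E|\gamma|=\sqrt{2/\pi},\qquad \bb E\,e^{\gamma^2/3}=\sqrt3 .
\]

\section{Sensing Model and Estimator}
\label{sec:model}

A signal $\bs x_0\in\cl K$ is observed through a matrix $\bs\Phi\in\bb C^{m\times n}$ as
\begin{equation}
\label{eq:model}
z_i=\sign_{\bb C}\big((\bs\Phi\bs x_0)_i\big)\,e^{\im\xi_i},\qquad i\in[m],
\end{equation}
where $\bs\xi\in\bb R^m$ is a phase noise, $\sign_{\bb C}(\lambda):=\lambda/|\lambda|$ for $\lambda\neq0$, and $\sign_{\bb C}(0):=0$. The PBP estimate is
\[
\hat{\bs x}:=(\bs\Phi^H\bs z)_{\cl T},
\]
where $\cl T$ indexes $s$ entries of $\bs\Phi^H\bs z$ of largest modulus, ties being broken arbitrarily.

\section{A Direct Bound on the PBP Error}
\label{sec:pbp}

The accuracy of $\hat{\bs x}$ is governed by the following property.

\begin{definition}
The matrix $\bs\Phi$ has the ($\ell_1,\ell_2$)-RIP($s,\delta$) if $\big|\|\bs\Phi\bs x\|_1-\|\bs x\|_2\big|\leq\delta\|\bs x\|_2$ for every $s$-sparse $\bs x\in\bb C^n$.
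\end{definition}

The next statement contains~\cite[Thm.~2]{FDVJ19}, where the range $0<\delta<1$ is inherited from~\cite[Lemma~1]{FDVJ19}. Its proof is Foucart's expansion of a square from one-bit sensing~\cite{Fou17}. We apply it to the noisy measurements themselves, so the noise needs no separate treatment.

\begin{theorem}
\label{thm:pbp}
Let $\bs\Phi$ have the ($\ell_1,\ell_2$)-RIP($2s,\delta$) with $0<\delta<1$. For every $\bs x_0\in\cl K$ observed through~\eqref{eq:model} with $\|\bs\xi\|_\infty\leq\tau$,
\[
\|\bs x_0-\hat{\bs x}\|_2\ \leq\ 2\sqrt{5\delta+2\tau^2}\ \leq\ 2\sqrt{5\delta}+4\tau .
\]
\end{theorem}

\begin{proof}
Let $\cl S$ be the union of $\cl T$ and the support of $\bs x_0$. The vector $\bs a:=(\bs\Phi^H\bs z)_{\cl S}$ is $2s$-sparse, so
\[
\|\bs a\|_2^2=\scp{\bs\Phi\bs a}{\bs z}\leq\|\bs\Phi\bs a\|_1\leq(1+\delta)\|\bs a\|_2 .
\]
Since $\cos\xi_i\geq1-\tau^2/2$ and $1-\delta\leq\|\bs\Phi\bs x_0\|_1\leq2$, we also have
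\[
\Re\scp{\bs a}{\bs x_0}=\Re\scp{\bs z}{\bs\Phi\bs x_0}=\sum_{i=1}^m|(\bs\Phi\bs x_0)_i|\cos\xi_i\geq1-\delta-\tau^2 .
\]
Hence $\|\bs a-\bs x_0\|_2^2\leq(1+\delta)^2+1-2(1-\delta-\tau^2)\leq5\delta+2\tau^2$. Finally, $\hat{\bs x}$ is an $s$-sparse vector closest to $\bs a$, so $\|\bs x_0-\hat{\bs x}\|_2\leq\|\bs x_0-\bs a\|_2+\|\bs a-\hat{\bs x}\|_2\leq2\|\bs a-\bs x_0\|_2$.
\end{proof}

\section{The Complex Gaussian ($\ell_1,\ell_2$)-RIP}
\label{sec:rip}

We need one lemma. For convex $\varphi$, it is the absolute-value case of the comparison inequality of Ledoux and Talagrand~\cite{LT89,LT91}. This case can be checked at once, and convexity plays no role in it.

\begin{lemma}
\label{lem:signs}
Let $u_1,\dots,u_N$ be bounded real functions on $\cl K$, let $\varepsilon_1,\dots,\varepsilon_N$ be random signs, and let $\varphi:\bb R\to\bb R$ be nondecreasing. Then
\[
\bb E\,\varphi\Big(\sup_{\cl K}\sum_{i=1}^N\varepsilon_i|u_i|\Big)\ \leq\ \bb E\,\varphi\Big(\sup_{\cl K}\sum_{i=1}^N\varepsilon_iu_i\Big).
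\]
\end{lemma}

\begin{proof}
For bounded functions $h$ and $u$, put $A_\pm:=\sup(h\pm u)$. Then
\[
\sup(h+|u|)=\max(A_+,A_-),\qquad \sup(h-|u|)\leq\min(A_+,A_-),
\]
so $\varphi(\sup(h+|u|))+\varphi(\sup(h-|u|))\leq\varphi(A_+)+\varphi(A_-)$. Fix all signs but $\varepsilon_i$, take $u=u_i$, and let $h$ be the sum of the other terms. This shows that replacing $|u_i|$ by $u_i$ cannot decrease the expectation. Make this replacement for $i=1,\dots,N$ in turn.
\end{proof}

The main theorem follows. Its normalization, with variance $\sigma^2$ for each real and each imaginary part, is the one used in the proofs of~\cite[Lemma~3 and Thm.~6]{FDVJ19}.

\begin{theorem}
\label{thm:rip}
Let $\delta,\eta\in(0,1)$, and let the real and imaginary parts of the entries of $\bs\Phi\in\bb C^{m\times n}$ be independent and $\cl N(0,\sigma^2)$, with $\sigma=\frac1m\sqrt{2/\pi}$. The probability $p$ that $\bs\Phi$ fails the ($\ell_1,\ell_2$)-RIP($s,\delta$) satisfies
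\begin{equation}
\label{eq:tail}
p\ \leq\ 4\cdot3^s\binom ns\exp\Big(-\frac{\delta^2m}{3\pi}\Big).
\end{equation}
In particular, $p<\eta$ under condition~\eqref{eq:original}.
\end{theorem}

\begin{proof}
Take $2m$ independent standard Gaussian vectors $\bs g_1,\dots,\bs g_{2m}\in\bb C^n$, and realize $\bs\Phi$ with the first $m$ of them as $(\bs\Phi\bs x)_i=\frac{\kappa}{m}\scp{\bs x}{\bs g_i}$. For $\bs x\in\cl K$, set
\[
u_i(\bs x):=\Re\scp{\bs x}{\bs g_i},\qquad
f(\bs x):=\sum_{i=1}^{m}\big(|u_i(\bs x)|-\kappa\big),\qquad
\tilde f(\bs x):=\sum_{i=m+1}^{2m}\big(|u_i(\bs x)|-\kappa\big).
\]
Each $u_i(\bs x)$ is $\cl N(0,1)$, so $f$ and $\tilde f$ are independent copies of a centered random function.

We first pass to the real field. The mean of $|\cos\theta|$ over a period is $2/\pi=\kappa^2$, so the mean of $|\Re(e^{\im\theta}\lambda)|$ is $\kappa^2|\lambda|$ for every $\lambda\in\bb C$. Taking $\lambda=\scp{\bs x}{\bs g_i}$ and summing over $i\in[m]$ gives
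\begin{equation}
\label{eq:average}
\|\bs\Phi\bs x\|_1-1=\frac1{\kappa m}\int_0^{2\pi}f(e^{\im\theta}\bs x)\,\frac{d\theta}{2\pi},\qquad \bs x\in\cl K.
\end{equation}
As $e^{\im\theta}\bs x\in\cl K$, the RIP can only fail if $\sup_{\cl K}f$ or $\sup_{\cl K}(-f)$ exceeds $\delta\kappa m$.

To bound these two suprema, let $\varphi(t):=\exp\big(\max(t,0)^2/(6m)\big)$ and $F(h):=\varphi(\sup_{\cl K}h)$. Like $\varphi$, the functional $F$ is positive, nondecreasing and convex. We claim that
\begin{equation}
\label{eq:chain}
\bb EF(\pm f)
\ \overset{\rm(a)}{\leq}\ \bb EF(f-\tilde f)
\ \overset{\rm(b)}{\leq}\ 2\,\bb EF\Big(\sum_{i=1}^{2m}\varepsilon_i|u_i|\Big)
\ \overset{\rm(c)}{\leq}\ 2\,\bb EF\Big(\sum_{i=1}^{2m}\varepsilon_iu_i\Big)
\ \overset{\rm(d)}{\leq}\ 2\cdot3^s\binom ns,
\end{equation}
where the $\varepsilon_i$ are random signs.
\begin{itemize}
\item[(a)] This is Jensen's inequality: averaging $f-\tilde f$ over $\tilde f$ leaves $f$, and averaging it over $f$ leaves $-\tilde f$, a copy of $-f$.

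\item[(b)] With probability at least $1/2$, at least $m$ of the $2m$ signs equal $+1$. Fix such signs. The $u_i$ being independent and identically distributed, we may relabel them so that $\varepsilon_1=\dots=\varepsilon_m=1$. Then
$\sum_i\varepsilon_i|u_i|\geq\sum_{i\leq m}|u_i|-\sum_{i>m}|u_i|=f-\tilde f$ on $\cl K$. The other sign patterns contribute a nonnegative amount.

\item[(c)] This is Lemma~\ref{lem:signs}, applied for fixed $\bs g_1,\dots,\bs g_{2m}$.

\item[(d)] The vector $\bs g:=(2m)^{-1/2}\sum_i\varepsilon_i\bs g_i$ is standard Gaussian, and $\sum_i\varepsilon_iu_i(\bs x)=\sqrt{2m}\,\Re\scp{\bs x}{\bs g}$ has supremum $\sqrt{2m}\max_{|\cl S|=s}\|\bs g_{\cl S}\|_2$ on $\cl K$. Thus $F(\sum_i\varepsilon_iu_i)\leq\sum_{|\cl S|=s}\exp(\|\bs g_{\cl S}\|_2^2/3)$, and each term has mean $(\bb E\,e^{\gamma^2/3})^{2s}=3^s$.
\end{itemize}

Markov's inequality now gives $p\leq\big(\bb EF(f)+\bb EF(-f)\big)/\varphi(\delta\kappa m)$. Since $\varphi(\delta\kappa m)=\exp(\delta^2m/(3\pi))$, this proves~\eqref{eq:tail}. For the last assertion, use $\binom ns\leq(\frac{en}s)^s$, $4\cdot3^s<2(1+\frac6\delta)^{2s}$ and $3\pi<\frac{36}\pi$ to get
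\[
p<2\big(\tfrac{en}s\big)^s\big(1+\tfrac6\delta\big)^{2s}\exp\big(-\tfrac{\pi}{36}\delta^2m\big).
\]
Condition~\eqref{eq:original} says exactly that the right-hand side is at most $\eta$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

By~\eqref{eq:tail}, the ($\ell_1,\ell_2$)-RIP($s,\delta$) holds with probability at least $1-\eta$ whenever
\begin{equation}
\label{eq:new}
m\ \geq\ 3\pi\,\delta^{-2}\Big[s\log\tfrac{3en}{s}+\log\tfrac4\eta\Big].
\end{equation}
This requires fewer measurements than~\eqref{eq:original} for all values of the parameters. The term $s\log(1/\delta)$, which came from the covering, has disappeared, in agreement with the real case~\cite{Sch06,PV14}.

The devices used above have classical origins. Identity~\eqref{eq:average} comes from the usual isometric embedding of the Euclidean plane into $L_1$. It is deterministic, and it transfers the ($\ell_1,\ell_2$)-RIP from the real-linear map $\bs x\mapsto\frac\pi2\Re(\bs\Phi\bs x)$ to $\bs\Phi$ with no loss in $\delta$, whatever the matrix $\bs\Phi$. Step~(a) is the double-sample argument, which goes back to Vapnik and Chervonenkis~\cite{VC71}. Obtaining tails by carrying a convex function through symmetrization and comparison is also a known technique; Cohen and Peng~\cite{CP15} use it with high moments for $\ell_1$ row sampling.

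Step~(b) compares balanced signs with independent ones. For expected suprema, such comparisons appear in~\cite[Lemma~3]{BM02} and, in sharper form, in~\cite{TZB15}. Here the summands $|u_i|$ are nonnegative, so it is enough that half of the signs be positive. This is also what secures the constant. Textbook symmetrization puts a factor $2$ \emph{inside} $F$, which gives a variance $4m$ in step~(d) and a leading constant no better than $4\pi>36/\pi$. In~\eqref{eq:chain}, the factor $2$ stays outside $F$ and the variance is $2m$.

\section{Conclusion}
\label{sec:conclusion}

We have proved both theorems of~\cite{FDVJ19}, with slightly stronger conclusions and without appealing to any of the cited results. The ($\ell_1,\ell_2$)-RIP of complex Gaussian matrices comes down to the identity~\eqref{eq:average} and the chain~\eqref{eq:chain}. Compared with the original proof, this removes the Gaussian concentration theorem, the covering estimate and the recursive approximation. Compared with the real argument of~\cite{PV14}, it removes Gaussian concentration and the separate width estimate, and it replaces the general contraction theorem by the comparison of a maximum and a minimum in Lemma~\ref{lem:signs}.

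\end{document}
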